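# Overlap Has a Threshold: The Finest Fail-Safe Consensus over Arbitrary Label Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

When up to $f$ of $M$ sources are corrupted, a safe aggregate may rule out a label only if a strict majority of the uncorrupted sources does. On a tree of labels, the finest safe rule is known to be a quota rule: assert every concept that holds more than $(M+f)/2$ reports. We determine exactly how far this extends when concepts overlap, as they do in ontologies and in crossed taxonomies. The quota rule is the finest safe set-valued rule if and only if the hierarchy has Carathéodory number at most two, a condition that can be tested in polynomial time. At Carathéodory number three, the finest rule is NP-hard even to approximate. On every hierarchy, a linear program gives a safe rule that is finest up to majority margins of $O(\sqrt{f\log(2+N/f)})$ votes, where $N$ is the number of concepts. For $N=O(f)$, this order is optimal in polynomial time unless $\mathrm P=\mathrm{NP}$. Finally, for probability reports on a tree, the finest safe set of labels is always a union of at most two subtrees.

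## 1 Introduction

Many label sets are organized by concepts that overlap. A cell has both a type and an activation state, two taxonomies may file a species differently, and a term of an ontology may have several parents. Suppose that $M$ models or annotators label an object and that up to $f$ of them are corrupted. We would like to rule out as many labels as possible, but only labels that a majority of the working sources rules out. A rule that respects this constraint is *$f$-safe*.

Anonymous (2027) introduced this requirement and settled it for label reports on trees. The main theorem of that paper says that the deepest subtree with more than $(M+f)/2$ reports is safe and is contained in the output of every safe rule, set-valued rules included. The paper lists among its limitations that the results need a tree, and that for probability reports they cover only rules that output one subtree.

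The quota rule is safe on any hierarchy, but it need not be finest. Let a label consist of three binary attributes, let $f=1$, and let seven sources report

$$011,\ 011,\ 101,\ 101,\ 110,\ 110,\ 000 .$$

No attribute value has more than four votes, so the quota rule asserts nothing. Yet whichever source is corrupted, some attribute has an honest majority for the value 1, so $000$ can safely be ruled out. The quota rule tests each concept against its own worst corruption, whereas a single corruption has to account for all concepts at once. For which hierarchies does this make no difference, and what can be done on the others?

The answer depends on the Carathéodory number $c$ of the hierarchy, a classical measure of overlap (Section 3). Our contributions:

- **The exact scope of the quota rule** (Theorem 1, Proposition 1, Corollary 1). The quota rule is the finest safe rule if and only if $c\le2$. This covers trees, the union or product of any two trees, and all weak hierarchies. The proof for trees uses one corruption that explains the whole output. We show that such a corruption always exists only on weak hierarchies, so the general case needs a different argument.
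- **The price of more overlap** (Theorems 2 and 3). At $c=3$, unless $\mathrm P=\mathrm{NP}$, no efficient rule that is safe against $M^\varepsilon$ corruptions is even as fine as the best rule for $M/3$ corruptions. However, on every hierarchy an efficient safe rule is finest up to near-ties, and we determine the order of these near-ties when the number of concepts is $O(f)$.
- **Set-valued rules for probability reports** (Theorem 4). On a tree, two subtrees always suffice. The finest rule is NP-hard to compute but has a pseudo-polynomial algorithm.

## 2 Related Work

**Safe aggregation.** The safety notion, the tree case of Theorem 1 and the argument for Corollary 1(ii) are due to Anonymous (2027). The quota itself appears in consensus of trees (Margush & McMorris, 1981) and in Byzantine quorum systems (Malkhi & Reiter, 1998). In conformal prediction, Dubey et al. (2026) keep an answer if some possible honest group supports it. They prove this rule minimal, evaluate it by enumerating groups, and show that a closed-form relaxation can be strictly larger. Pandey et al. (2026) note a similar gap between joint and field-by-field certification. For the honest-majority requirement, we characterize when such a gap vanishes.

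**Deleting voters.** Whether a label must be kept is a voter-deletion problem, of the kind that defines the score of Young (1977). Young elections are hard to decide, although a fractional variant is a linear program (Rothe et al., 2003), and the score is hard to approximate (Caragiannis et al., 2012). Hardness persists in judgment aggregation (de Haan, 2018). Efficient algorithms are known on particular preference domains (Fitzsimmons & Hemaspaandra, 2018; Peters & Lackner, 2020; Constantinescu & Wattenhofer, 2022). We give a necessary and sufficient condition for the number of deletions to equal the largest opposing margin, and we prove hardness at the first value of $c$ where the condition fails.

**Convexity and consensus.** Quota rules over interconnected propositions have been studied for consistency and strategy-proofness (Dietrich & List, 2007; Nehring & Puppe, 2007). Helly and Carathéodory numbers bound the resilience of Byzantine agreement in convexity spaces (Nowak & Rybicki, 2019). The goal there is a point in the hull of the honest inputs, rather than a smallest safe set. Weak hierarchies are due to Bandelt & Dress (1989).

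**Combinatorial tools.** Theorem 1 rests on a lemma of Hajnal (1965) about maximum cliques. Proposition 1(i) is Gilmore's criterion for conformal hypergraphs (see Berge, 1989), applied label by label. Theorem 3 combines the discrepancy bound of Spencer (1985) with the bitwise rounding of Lovász et al. (1986). Our gap reductions start from Feige (1998) and Charikar et al. (2011).

## 3 Setting

**Label hierarchies as set families.** A *hierarchy* on a finite label set $\mathcal Y$ is any family $\mathcal F$ of $N$ subsets of $\mathcal Y$, called *concepts*, with $\mathcal Y\in\mathcal F$. A rooted directed acyclic graph gives a hierarchy by identifying each node with the labels below it. A hierarchy is a *tree* if any two concepts are nested or disjoint. A concept *avoids* $y$ if it does not contain $y$.

The *hull* $\langle X\rangle$ of a set of labels is the intersection of the concepts that contain $X$. The *Carathéodory number* $c$ is the least integer such that every $y\in\langle X\rangle$, for every $X$, lies in the hull of at most $c$ elements of $X$. A *triangle* consists of concepts $B_1,B_2,B_3$ and labels $x_1,x_2,x_3$ with $x_i\in B_j$ exactly when $i\ne j$. A hierarchy with no triangle is a *weak hierarchy*. Every tree is one.

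**Sources, corruption and safety.** We make three standing assumptions.

- **(A1)** The hierarchy is arbitrary. In computational statements it is given as a list of concepts.
- **(A2)** Each source $m\in[M]$ reports a label $s_m$, and $s=(s_1,\dots,s_M)$ is the *profile*. Where stated, it reports a probability vector $\mu_m$ instead. A label report is the case of a point mass.
- **(A3)** At most $f<M$ sources are corrupted. A set $H\subseteq[M]$ is *admissible* if $|H|\ge M-f$, that is, if it could be the set of honest sources.

Let $n_H(B)=\sum_{m\in H}\mu_m(B)$, which for label reports counts the reports of $H$ inside $B$. The *margin* of $B$ and the *opposition* to a label $y$ are

$$\Delta_H(B)=2n_H(B)-|H|,\qquad g_y(H)=\max\{\Delta_H(B):B\in\mathcal F,\ y\notin B\},$$

with $\max\emptyset=-\infty$. The following is immediate.

**Lemma 1 (Margins).** *Deleting one source changes each margin by at most one. For label reports, it lowers the margins of the concepts containing its report by one and raises all others by one. Moreover, all margins in $H$ then have the parity of $|H|$.*

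The labels that no majority of $H$ rules out form the set

$$C(H)=\bigcap\{B\in\mathcal F:\Delta_H(B)>0\}=\{y:g_y(H)\le0\}.$$

On a tree this is the honest-majority ball of Anonymous (2027).

**Definition 1 ($f$-safety).** A rule $A$, which maps profiles to sets of labels, is *$f$-safe* if $A(s)\supseteq C(H)$ for every profile $s$ and every admissible $H$.

By definition, the finest $f$-safe rule is

$$S_f(s)=\bigcup_{H\text{ admissible}}C(H).$$

This union can have exponentially many terms, and the problem is to identify it. The natural candidate is the *quota rule*

$$Q_f(s)=\bigcap\Big\{B\in\mathcal F:n_{[M]}(B)>\tfrac{M+f}2\Big\}=\{y:g_y([M])\le f\}.$$

## 4 The finest safe consensus and its limits

We first find the hierarchies on which $Q_f=S_f$, then treat all other hierarchies, and then turn to probability reports on trees. Appendix B contains the proofs.

**Theorem 1 (The exact scope of the quota rule).** *Under (A1) to (A3), $Q_f$ is $f$-safe on every hierarchy. Moreover:*

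*(i) If $c\le2$, then $Q_f(s)=S_f(s)$ for all $f<M$ and all profiles $s$. Hence every $f$-safe rule contains $Q_f$.*

*(ii) If $c\ge3$, then for every $f\ge1$ and infinitely many $M>3f$, some profile has a label $y\in Q_f(s)$ with $g_y(H)\ge2f/c$ for every admissible $H$. In particular, $Q_f\ne S_f$.*

*(iii) A single admissible $H$ with $C(H)=Q_f(s)$ exists for all $f<M$ and all $s$ if and only if $\mathcal F$ is a weak hierarchy.*

*Proof sketch of (i).* Fix $y$, and join two sources when some concept avoiding $y$ contains both of their reports. If $c\le2$, every clique of this graph is covered by one concept avoiding $y$. The strongest concepts opposing $y$ therefore correspond to the maximum cliques. While these hold a majority, Hajnal's lemma gives a source common to all of them. Deleting it lowers the opposition by one, so $g_y([M])\le f$ deletions suffice. □

For trees, parts (i) and (iii) give Theorem 1 of Anonymous (2027). The lower bound in (i) also applies to rules that see a whole stream of examples, by the argument of that paper's Proposition 7: any admissible set may be the honest set throughout the stream.

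Call a hierarchy *treelike* if, for each $y$, the maximal concepts avoiding $y$ are pairwise disjoint. Trees are treelike. So are the intervals of an ordinal scale and the connected vertex sets of an undirected tree.

**Proposition 1 (Which hierarchies qualify).** *(i) We have $c\le2$ if and only if all concepts $B_1,B_2,B_3$ satisfy*

$$\big\langle(B_1\cap B_2)\cup(B_1\cap B_3)\cup(B_2\cap B_3)\big\rangle\subseteq B_1\cup B_2\cup B_3 .$$

*This can be tested in polynomial time.*

*(ii) The following have $c\le2$: every weak hierarchy, the union of two treelike hierarchies on the same labels, and the product $\{B\times B':B\in\mathcal F,\ B'\in\mathcal F'\}$ of two treelike hierarchies.*

The connected vertex sets of a star with three leaves have $c\le2$ and contain a triangle. Thus Theorem 1(i) covers strictly more hierarchies than Theorem 1(iii). The example of Section 1 shows that two factors cannot be replaced by three.

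**Corollary 1 (Supermajorities and error).** *(i) Let $c\le2$ and $\frac12\le\alpha<1$, and define $C(H)$ using the concepts with $n_H(B)>\alpha|H|$. The finest safe set-valued rule is then the intersection of the concepts holding more than $\alpha M+(1-\alpha)f$ reports.*

*(ii) On any hierarchy, let $A$ satisfy $S_f\subseteq A\subseteq Q_f$. Some corruption of at most $f$ reports of a clean profile makes $A$ exclude $y$ if and only if some concept avoiding $y$ holds more than $(M-f)/2$ clean reports.*

On trees, part (i) was known among rules that output one subtree. Part (ii) shows that the exact per-example risk formula for trees holds on every hierarchy, and hence so does its held-out certificate.

**Beyond the threshold.** When $c=3$, no other efficient rule can take the place of $Q_f$, even if we compare it with the finest rule for a much larger budget.

**Theorem 2 (Hardness at three).** *Fix $\varepsilon>0$. Given a hierarchy with $c\le3$, a profile, a label $y$ and a budget $f\le\min(M^\varepsilon,M/3)$, it is NP-hard to distinguish $y\in S_f(s)$ from $y\notin S_{\lfloor M/3\rfloor}(s)$.*

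We therefore relax the margin instead of the budget. An $f$-safe rule has *slack $t$* if, for every profile and every label $y$ that it keeps, some admissible $H$ has $g_y(H)\le t$. Slack zero means that the rule is $S_f$. The quota rule always has slack $f$, and by Theorem 1(ii) it needs slack at least $2f/c$ on every hierarchy with $c\ge3$.

To do better, allow sources to be deleted fractionally. Let $\Lambda_f(s)$ keep $y$ when some $z\in[0,1]^M$ satisfies

$$\sum_m z_m\le f,\qquad \sum_m(1-z_m)\big(2\mu_m(B)-1\big)\le0\quad\text{for all concepts }B\not\ni y. \tag{1}$$

**Theorem 3 (Every hierarchy, up to near-ties).** *Let $1\le f<M$.*

*(i) On every hierarchy, for label reports and for rational probability reports, $\Lambda_f$ is computable in polynomial time and satisfies $S_f\subseteq\Lambda_f\subseteq Q_f$. It has slack $O\big(\sqrt{f\log(2+N/f)}\big)$, with an absolute constant.*

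*(ii) There are constants $a,\gamma>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time $f$-safe rule has slack $\gamma\sqrt f$ on all instances with label reports, $M=5f$ and $N\le af$.*

**Probability reports.** On a tree, Anonymous (2027) found the smallest concept containing $S_f(s)$ and gave an example in which $S_f(s)$ is a strictly smaller union of two concepts. We show that a third concept is never needed.

**Theorem 4 (Two subtrees suffice).** *Let $\mathcal F$ be a tree, let the sources report probability vectors, and let $f<M$.*

*(i) $S_f(s)$ is one concept or the union of two disjoint concepts.*

*(ii) If all masses are multiples of $1/D$, then $S_f(s)$ can be computed in time polynomial in $M$, $D$ and $|\mathcal Y|$.*

*(iii) For rational masses written in binary, deciding whether $y\in S_f(s)$ is NP-complete, even with three labels and $M>3f$.*

## 5 Discussion and limitations

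**Choosing a rule.** The test of Proposition 1 needs to be run only once per hierarchy. If it passes, counting label reports is optimal for every $M$ and $f$. If it fails, $\Lambda_f$ is at least as specific as $Q_f$ and, by Corollary 1(ii), has the same per-example worst-case error.

**Limitations.** Safety refers to the honest majority, which can be wrong. When concepts overlap, that majority can also be inconsistent, in which case $C(H)$ is empty and places no demand on a rule. This never happens on a weak hierarchy (see the proof of Theorem 1(iii)). The two bounds of Theorem 3 match for $N=O(f)$, and we do not determine whether the logarithm is needed for larger $N$. All sources have equal weight. We report no experiments and have not measured how often existing ontologies have $c\le2$.

## 6 Conclusion

The quota $(M+f)/2$ gives the finest safe answer exactly on hierarchies of Carathéodory number at most two. From three on, the finest answer is NP-hard to compute, but a linear program attains it up to near-ties. For probability reports on a tree, the finest answer consists of at most two subtrees.

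## References

Anonymous. Disagreement has a depth: Fail-safe consensus over label hierarchies. Submission to *ICLR*, 2027.

H.-J. Bandelt and A. W. M. Dress. Weak hierarchies associated with similarity measures: An additive clustering technique. *Bulletin of Mathematical Biology*, 51:133–166, 1989.

C. Berge. *Hypergraphs: Combinatorics of Finite Sets*. North-Holland, 1989.

I. Caragiannis, J. A. Covey, M. Feldman, C. M. Homan, C. Kaklamanis, N. Karanikolas, A. D. Procaccia, and J. S. Rosenschein. On the approximability of Dodgson and Young elections. *Artificial Intelligence*, 187–188:31–51, 2012.

M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *SODA*, 2011.

A. Constantinescu and R. Wattenhofer. Voting in two-crossing elections. arXiv:2205.00474, 2022.

R. de Haan. Hunting for tractable languages for judgment aggregation. arXiv:1808.03043, 2018.

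F. Dietrich and C. List. Judgment aggregation by quota rules: Majority voting generalized. *Journal of Theoretical Politics*, 19:391–424, 2007.

P. Dubey, A. Guha, and X. Huo. Byzantine-robust federated RAG via aligned calibration and fixed-membership conformal prediction. arXiv:2609.33037, 2026.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

Z. Fitzsimmons and E. Hemaspaandra. Election score can be harder than winner. arXiv:1806.08763, 2018.

A. Hajnal. A theorem on k-saturated graphs. *Canadian Journal of Mathematics*, 17:720–724, 1965.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103, 1972.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160, 1986.

D. Malkhi and M. Reiter. Byzantine quorum systems. *Distributed Computing*, 11:203–213, 1998.

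T. Margush and F. R. McMorris. Consensus n-trees. *Bulletin of Mathematical Biology*, 43:239–244, 1981.

K. Nehring and C. Puppe. The structure of strategy-proof social choice, Part I. *Journal of Economic Theory*, 135:269–305, 2007.

T. Nowak and J. Rybicki. Byzantine approximate agreement on graphs. In *DISC*, 2019.

A. Pandey, A. Jain, L. Chen, C. Maple, and C. Panchev. Certified multi-source integrity for structured agent actions. arXiv:2609.34245, 2026.

D. Peters and M. Lackner. Preferences single-peaked on a circle. *Journal of Artificial Intelligence Research*, 68:463–502, 2020.

J. Rothe, H. Spakowski, and J. Vogel. Exact complexity of the winner problem for Young elections. *Theory of Computing Systems*, 36:375–386, 2003.

J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289:679–706, 1985.

H. P. Young. Extending Condorcet's rule. *Journal of Economic Theory*, 16:335–353, 1977.

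## A Positioning

Table 1: Comparison with the results for trees.

| Question | Anonymous (2027) | This work |
|---|---|---|
| Is $Q_f$ the finest safe rule? | yes on trees | if and only if $c\le2$ |
| Does one corruption always realize $Q_f$? | yes on trees | exactly on weak hierarchies |
| Other hierarchies | not covered | hard at $c=3$; efficient up to slack $O(\sqrt{f\log(2+N/f)})$ |
| Probability reports on trees | finest single subtree | finest set of labels, which is at most two subtrees |

## B Proofs

**Lemma 2 (A decisive source).** *Let $c\le2$, let the reports be labels, and let $g_y(H)>0$. Then some $m\in H$ has $g_y(H\setminus\{m\})=g_y(H)-1$.*

*Proof.* Let $\omega$ be the largest count $n_H(B)$ of a concept avoiding $y$, so that $2\omega>|H|$. Form a graph on the sources $m\in H$ with $y\notin\langle\{s_m\}\rangle$, joining $m$ and $m'$ when $y\notin\langle\{s_m,s_{m'}\}\rangle$.

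For each concept $B\not\ni y$, the set $K_B=\{m\in H:s_m\in B\}$ is a clique. Conversely, let $K$ be a nonempty clique. No set of at most two of its reports has $y$ in its hull. Since $c\le2$, the hull of all its reports avoids $y$, so $K\subseteq K_B$ for some concept $B\not\ni y$. Hence the maximum cliques have size $\omega$, and they include $K_B$ for every $B\not\ni y$ of margin $g_y(H)$.

The maximum cliques have a common vertex by the lemma of Hajnal (1965), whose proof we recall. List them as $K_1,\dots,K_q$, and let $I_j$ and $U_j$ be the intersection and union of the first $j$. Every vertex of $I_j$ is adjacent to every other vertex of $U_j$, so $I_j\cup(K_{j+1}\cap U_j)$ is a clique. Its two parts meet in $I_{j+1}$, which gives

$$|I_j|-|I_{j+1}|\le\omega-|K_{j+1}\cap U_j|=|U_{j+1}|-|U_j|.$$

Thus $|I_j|+|U_j|$ is nondecreasing. It starts at $2\omega$, so $|I_q|\ge2\omega-|H|>0$.

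Delete a source $m\in I_q$. By Lemma 1, every concept avoiding $y$ that had margin $g_y(H)$ now has margin $g_y(H)-1$. Every other concept avoiding $y$ had margin at most $g_y(H)-2$ by parity, and now has margin at most $g_y(H)-1$. □

**Lemma 3 (The obstruction).** *If $c\ge3$, there are an integer $k$ with $3\le k\le c$, distinct labels $y,x_1,\dots,x_k$ with $y\in\langle\{x_1,\dots,x_k\}\rangle$, and concepts $B_1,\dots,B_k$ avoiding $y$ such that $x_i\in B_j$ exactly when $i\ne j$.*

*Proof.* Choose $y$ in the hull of some set but not in the hull of any of its subsets of size at most two. Let $X=\{x_1,\dots,x_k\}$ be a minimal subset with $y\in\langle X\rangle$. Then $3\le k\le c$ and $y\notin X$. By minimality, some concept $B_j$ contains $X\setminus\{x_j\}$ and avoids $y$. It cannot contain $x_j$, because $y\in\langle X\rangle$. □

**Proof of Theorem 1.** If $H$ is admissible and $g_y(H)\le0$, then $g_y([M])\le f$ by Lemma 1. So $S_f\subseteq Q_f$, and $Q_f$ is safe.

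(i) Let $y\in Q_f(s)$ and $g=g_y([M])\le f$. If $g\le0$, then $y\in C([M])$. Otherwise, $g$ applications of Lemma 2 give a set $H$ of size $M-g\ge M-f$ with $g_y(H)=0$. In both cases $y\in S_f(s)$.

(ii) Take the configuration of Lemma 3 and any integer $n>f$. Let $n$ sources report each $x_i$, and let $(k-2)n-f$ sources report $y$. Then $M=(2k-2)n-f>3f$. A concept avoiding $y$ misses some $x_i$, so it holds at most $(k-1)n=(M+f)/2$ reports. Hence $y\in Q_f(s)$. Each $B_i$ has margin exactly $f$.

Let $H$ be obtained by deleting $d\le f$ sources. Every report lies outside at least one $B_i$, so for some $i$ at least $d/k$ of the deleted reports lie outside $B_i$. By Lemma 1,

$$\Delta_H(B_i)\ge f-d+\frac{2d}k\ge\frac{2f}k\ge\frac{2f}c .$$

(iii) Let $\mathcal F$ be a weak hierarchy. We first show that any $r\ge1$ concepts $B_1,\dots,B_r$ with positive margins in $H$ contain a common report of $H$. For $r\le2$ this follows by counting. For $r\ge3$, induction gives reports $x_1,x_2,x_3$ of $H$ such that $x_i\in B_j$ for all $j\ne i$. There is no triangle, so $x_i\in B_i$ for some $i\le3$, and this report lies in all $r$ concepts.

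We now prove by induction on $j$ that, whenever $0\le j<|H|$, deleting at most $j$ sources from $H$ gives a set $H'$ with

$$\Delta_{H'}(B)>0\iff\Delta_H(B)>j\qquad\text{for all }B\in\mathcal F. \tag{2}$$

For $j=0$ take $H'=H$. Let $j\ge1$. If no concept has margin exactly $j$, apply the hypothesis to $H$ and $j-1$. Otherwise, delete a source $m$ whose report lies in all concepts of margin $j$. These concepts drop to margin $j-1$. By parity, every other margin was at most $j-2$ or at least $j+2$, and so becomes at most $j-1$ or at least $j+1$, respectively. Thus $\Delta_{H\setminus\{m\}}(B)>j-1$ if and only if $\Delta_H(B)>j$. Apply the hypothesis to $H\setminus\{m\}$ and $j-1$. This proves (2). With $H=[M]$ and $j=f$, it gives $C(H')=Q_f(s)$.

Conversely, suppose that there is a triangle. Let $M=3$, $f=1$ and $s=(x_1,x_2,x_3)$. Only concepts containing all three reports exceed the quota, so $Q_1(s)$ contains every $x_i$. Every admissible $H$ contains the two sources other than $i$, for some $i$. Then $B_i$ has a positive margin in $H$, and $x_i\notin C(H)$. □

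**Proof of Proposition 1.** (i) Let $X$ be the set of labels lying in at least two of $B_1,B_2,B_3$. Any subset of $X$ of size at most two lies in some $B_i$, and so does its hull. If $c\le2$, this proves the inclusion. If $c\ge3$, take $B_1,B_2,B_3$ from Lemma 3. Then $X$ contains every $x_i$, so $y\in\langle X\rangle$, while $y\notin B_1\cup B_2\cup B_3$. The test requires at most $N^3$ hull computations.

(ii) If $c\ge3$, Lemma 3 gives a triangle. Hence weak hierarchies have $c\le2$.

Suppose that a union of two treelike hierarchies had $c\ge3$. Two of the concepts $B_1,B_2,B_3$ of Lemma 3, say $B_1$ and $B_2$, would belong to the same treelike hierarchy. They share $x_3$, so they lie in the same maximal concept of that hierarchy avoiding $y$. This concept contains every $x_i$, which contradicts $y\in\langle\{x_1,\dots,x_k\}\rangle$.

For a product on $\mathcal Y\times\mathcal Y'$, the families $\{B\times\mathcal Y'\}$ and $\{\mathcal Y\times B'\}$ are treelike. The product arises from their union by adding intersections of concepts, which changes no hull. □

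**Proof of Corollary 1.** (i) Suppose that $B$ holds more than $\alpha M+(1-\alpha)f$ reports. After $d\le f$ deletions it holds more than $\alpha M+(1-\alpha)f-d\ge\alpha(M-d)$. So the rule is safe.

Now suppose that the rule keeps $y$. We may assume that some concept avoids $y$. Let $\omega(H)$ be the largest count in $H$ of such a concept. Start from $H=[M]$ and apply Lemma 2 as long as $\omega(H)>\alpha|H|$, which is allowed because $\alpha\ge\frac12$. Since $g_y(H)=2\omega(H)-|H|$, each step lowers both $|H|$ and $\omega(H)$ by one. We have $\omega([M])-f\le\alpha(M-f)$, so the process stops within $f$ steps. The final set is admissible and does not rule out $y$.

(ii) Suppose that $B\not\ni y$ holds $n>(M-f)/2$ clean reports. Moving $\min(f,M-n)$ other reports into $B$ raises its count above $(M+f)/2$. Then $Q_f$ excludes $y$, and so does $A$. Conversely, suppose that $A$ excludes $y$ after a corruption, and let $H$ be the set of uncorrupted sources. By safety $y\notin C(H)$. So some concept avoiding $y$ holds more than $|H|/2\ge(M-f)/2$ clean reports. □

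**Proof of Theorem 2.** We use the following result of Feige (1998, Theorem 5.3 and its proof). For each $\eta>0$, given sets $T_1,\dots,T_p\subseteq U$ and an integer $k\le p$, it is NP-hard to distinguish the case that some $k$ sets cover $U$ from the case that any $k$ sets cover at most $(1-1/e+\eta)|U|$ elements. Choose $\eta$ so that this fraction is $0.65$. By copying all elements equally often, we may assume that $n=|U|\ge\max(50p,p^{1/\varepsilon})$.

*Construction.* The labels are $y$ and the elements of

$$L=\{t_1,\dots,t_p\}\cup\{\ell_u:u\in U\},\qquad R=\{r_*\}\cup\{r_u:u\in U\}.$$

The label $r_*$ is reported $k$ times, and every other label of $L\cup R$ is reported once. Thus $M=2n+p+k\le2.04n$. Put $f=p-k$, so that $f\le\min(M^\varepsilon,M/3)$. Consider three kinds of pairs $(r,E)$, where $u$ ranges over $U$:

$$(r_*,\{t_1,\dots,t_p\}),\qquad(r_u,\{\ell_u\}),\qquad(r_u,\{t_j:u\in T_j\}).$$

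The concepts avoiding $y$ are $L$, $R$, and $(L\setminus E)\cup\{r\}$ for each pair. The other concepts are $\mathcal Y$ and the sets $\mathcal Y\setminus\{x\}$ for $x\ne y$.

*The Carathéodory number.* A label $x\ne y$ lies in $\langle X\rangle$ only if $x\in X$. So it suffices to treat $y\in\langle X\rangle\setminus X$. Then $X$ lies in no concept avoiding $y$, and in particular it contains some $\ell\in L$ and some $r\in R$.

If $X$ contains a second label $r'\in R$, then $\{\ell,r,r'\}$ lies in no concept avoiding $y$. Otherwise $X\cap R=\{r\}$, and $X$ must meet $E$ for each of the one or two pairs $(r,E)$. Take $r$ together with one label of $X\cap E$ for each of these pairs. This set has at most three elements and lies in no concept avoiding $y$. In both cases $y$ is in the hull of at most three elements of $X$. Hence $c\le3$.

*The gap.* Since $L$ and $R$ partition the reports, $y\in C(H)$ holds if and only if

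$$n_H(L)=n_H(R)\quad\text{and}\quad n_H(\{r\})\le n_H(E)\ \text{ for every pair }(r,E). \tag{3}$$

If $k$ sets cover $U$, delete the sources reporting the other $p-k$ labels $t_j$. Then (3) holds, so $y\in S_f(s)$.

Now suppose that any $k$ sets cover at most $0.65n$ elements, and let $H$ satisfy (3). The inequalities for the first two kinds of pairs sum to $n_H(R)\le n_H(L)$, so they are all equalities. Hence at most $k$ labels $t_j$ are reported in $H$, and $n_H(\{r_u\})=n_H(\{\ell_u\})$ for every $u$. The corresponding sets $T_j$ leave at least $0.35n$ elements $u$ uncovered. For each of these, the third kind of pair forces $n_H(\{r_u\})=0$, and therefore $n_H(\{\ell_u\})=0$. So $M-|H|\ge0.7n>M/3$, and $y\notin S_{\lfloor M/3\rfloor}(s)$. □

**Proof of Theorem 3.** (i) Evaluating $\Lambda_f$ takes one linear program per label. If $y\in C(H)$ for an admissible $H$, the indicator vector of $[M]\setminus H$ satisfies (1). Thus $S_f\subseteq\Lambda_f$. If $z$ satisfies (1), every concept $B\not\ni y$ has $\Delta_{[M]}(B)\le\sum_mz_m(2\mu_m(B)-1)\le f$. Thus $\Lambda_f\subseteq Q_f$.

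For the slack we use the theorem of Spencer (1985). There is an absolute constant $\kappa$ such that, for every matrix $W$ with at most $N$ rows, $n\ge1$ columns and entries in $[-1,1]$, some $\chi\in\{\pm1\}^n$ satisfies

$$\|W\chi\|_\infty\le\kappa\sqrt{n\ln(2+N/n)}.$$

The case $N<n$ follows from the square case by adding zero rows. The right side increases with $n$.

Let $z$ satisfy (1), and let $W$ have entries $2\mu_m(B)-1$, with one row for each concept $B\not\ni y$. Choose $J$ with $2^J\ge M$, and round each coordinate of $z$ down to a multiple of $2^{-J}$. This changes each entry of $Wz$ by at most one.

We now run through $j=J,\dots,1$. Before step $j$, the coordinates of $z$ are multiples of $2^{-j}$ in $[0,1]$ with sum at most $f$. So at most $2^jf$ of them are odd multiples. If there are any, apply Spencer's theorem to the corresponding columns. Replace $\chi$ by $-\chi$ if necessary, so that its entries have sum at most zero, and add $2^{-j}\chi$ to these coordinates. All coordinates are now multiples of $2^{-(j-1)}$ in $[0,1]$, and their sum has not increased. Each entry of $Wz$ has changed by at most

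$$2^{-j}\kappa\sqrt{2^jf\ln\big(2+N/(2^jf)\big)}\le2^{-j/2}\kappa\sqrt{f\ln(2+N/f)}.$$

At the end, $z$ is the indicator vector of at most $f$ sources. Let $H$ be the set of the other sources. Since $\sum_{j\ge1}2^{-j/2}<3$, we obtain

$$g_y(H)\le1+3\kappa\sqrt{f\ln(2+N/f)}.$$

(ii) The discrepancy of a family of sets $T\subseteq[n]$ is $\min_{Z\subseteq[n]}\max_T\big||T|-2|Z\cap T|\big|$. Charikar et al. (2011) prove that, for some constants $a_0,\gamma_0>0$, it is NP-hard to distinguish discrepancy zero from discrepancy at least $\gamma_0\sqrt n$ for families of at most $a_0n$ sets. We may assume that all sets have even size, since otherwise the discrepancy is not zero.

Take disjoint sets $L\supseteq[n]$ and $R$ with $|L|=3n$ and $|R|=2n$, and let $\mathcal Y=L\cup R\cup\{y\}$. Each label of $L\cup R$ is reported by one source, which we identify with that label. Put $f=n$, so that $M=5f$. For each $T$, choose $R_T\subseteq R$ of size $2n-|T|/2$ and let $B_T=T\cup R_T$. The concepts are $\mathcal Y$, $L$, the sets $B_T$, and their complements in $L\cup R$. Thus $N\le af$ with $a=2a_0+2$.

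Let $H$ be obtained by deleting a set $Z$ of $n-d$ sources, where $d\ge0$. Then $|H|=4n+d$, and

$$\Delta_H(L)=d+2|Z\cap R|,\qquad\Delta_H(B_T)=|T|-2|Z\cap T|-\big(d+2|Z\cap R_T|\big). \tag{4}$$

The complement of $B_T$ has margin $-\Delta_H(B_T)$.

If the discrepancy is zero, extend a set that attains it to a set $Z$ of size $n$, using elements of $L\setminus[n]$. All margins in (4) vanish, so every $f$-safe rule keeps $y$.

Conversely, suppose that a rule with slack $t$ keeps $y$, and take an admissible $H$ with $g_y(H)\le t$. Then $|\Delta_H(B_T)|\le t$ and $0\le d+2|Z\cap R_T|\le\Delta_H(L)\le t$ for every $T$. By (4), the discrepancy is at most $2t$. A safe rule with slack $(\gamma_0/3)\sqrt f$ therefore distinguishes the two cases. □

For probability reports, say that a set $u$ of labels *wins* $H$ if $\Delta_H(u)>0$. Two disjoint sets cannot win the same $H$.

**Lemma 4 (At most two winners).** *Let $u_1,\dots,u_r$ be pairwise disjoint sets of labels such that every admissible set is won by one of them. Then at most two of them win an admissible set.*

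*Proof.* Suppose not. Number the sets so that $u_1$ wins $[M]$, $u_2$ wins an admissible set $H$, and $u_3$ also wins some admissible set. By averaging, some source $m_2\in H$ has $\mu_{m_2}(u_2)>\frac12$, and some source $m_3$ has $\mu_{m_3}(u_3)>\frac12$.

Grow $H$ to $[M]$ one source at a time, adding $m_3$ first if it is not already in $H$. All these sets are admissible. Let $G$ be the first one that is won by $u_1$. Then $G\ne H$, so $G$ contains both $m_2$ and $m_3$. The set preceding $G$ is won by some $u_j$ with $j\ne1$. Therefore

$$n_G(u_1)+n_G(u_j)>\frac{|G|}2+\frac{|G|-1}2=|G|-\frac12 .$$

So the sources of $G$ put total mass less than $\frac12$ outside $u_1\cup u_j$. But one of $u_2,u_3$ is disjoint from $u_1\cup u_j$, and it receives more than $\frac12$ from $m_2$ or $m_3$. This is a contradiction. □

**Proof of Theorem 4.** (i) On a tree, the concepts that win $H$ intersect pairwise and so form a chain. Hence $C(H)$ is itself a concept that wins $H$. Let $u_1,\dots,u_r$ be the maximal sets among the $C(H)$ with $H$ admissible. They are pairwise disjoint and their union is $S_f(s)$. Each of them wins an admissible set, and every admissible set is won by one of them. Lemma 4 gives $r\le2$.

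(ii) Fix $y$. The maximal concepts avoiding $y$ are pairwise disjoint, and $y\in S_f(s)$ if and only if some admissible set is won by none of them. Such a concept $u$ wins some admissible set if and only if the $M-f$ largest masses $\mu_m(u)$ have average above $\frac12$.

If at least three concepts pass this test, then $y\in S_f(s)$ by Lemma 4. Otherwise at most two concepts can win. By dynamic programming over the sources, list all attainable tuples consisting of $|H|$ and the masses $n_H(u)$ of these concepts. There are at most $(M+1)(MD+1)^2$ tuples. Keep $y$ if and only if some tuple has $|H|\ge M-f$ and no mass above $|H|/2$.

(iii) An admissible set $H$ with $y\in C(H)$ is a certificate, so the problem is in NP. For hardness we reduce from Subset Sum (Karp, 1972). An instance consists of positive integers $a_1,\dots,a_n$ with total $\sigma$ and a target $b$ with $0<b<\sigma$. Put $f=n$ and $M=3n+1$, and set $a_{n+1}=b-\sigma$ and $a_m=0$ for $m>n+1$. Take three labels $v,w,y$ directly below the root, and let

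$$\mu_m(v)=\frac12+\frac{a_m}{2\sigma},\qquad\mu_m(w)=\frac12-\frac{a_m}{2\sigma}.$$

Then $y\in C(H)$ if and only if $\sum_{m\in H}a_m=0$. All $M$ numbers together sum to $b$. Hence $y\in S_f(s)$ if and only if some set $Z$ of at most $n$ sources has $\sum_{m\in Z}a_m=b$. If such a set contained source $n+1$, it would also have to contain all of $1,\dots,n$, which exceeds the budget. So such a set exists if and only if the Subset Sum instance has a solution. □
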